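# The Size of Symmetric Linear Programs for the Matching Polytope

Claude

*Autonomous unpublished manuscript*

Yannakakis proved that a symmetric linear program expressing the perfect matching polytope on $n$ nodes has size at least about $\binom{n}{n/4}\approx1.755^n$, whereas Edmonds' description has about $2^{n-2}$ constraints. We show that for large even $n$ the smallest symmetric linear program has size between $1.985^n$ and $(2-\varepsilon_0)^n$, where $\varepsilon_0>0$ is an absolute constant. More generally, for large odd $u\le n/2$, a symmetric relaxation that implies the odd set constraints on $u$ nodes needs $\binom{n}{\lfloor0.88u\rfloor}$ inequalities. This general statement becomes false if $0.88$ is replaced by $0.89$. We also obtain, for large $n$, a lower bound of $1.69^n$ for symmetric linear programs for the Traveling Salesman polytope, and bounds of $1.457^n$ and $1.755^n$ on the least order of a coordinate-symmetric semidefinite program for matching.

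## 1. INTRODUCTION

The weighted perfect matching problem asks for the optimum of a linear function over the *matching polytope*, the convex hull of the characteristic vectors $x=(x_{ij})$ of the perfect matchings of $K_n$ ($n$ even). For a set $U$ of nodes, let $x(\partial U)$ be the sum of the variables of the edges leaving $U$. Edmonds [E] showed that the polytope is described by $x\ge0$, the degree equations, and the *odd set constraints* $x(\partial U)\ge1$ for $|U|$ odd. Up to complementation there are $2^{n-2}$ odd sets.

A linear program (LP) in $x$ and additional variables *expresses* a polytope if its feasible space projects onto it. The LP is *symmetric* if relabelling the nodes does not change it; the definition is given in Section 2. Yannakakis [Y] proved that a symmetric LP expressing the matching polytope has size at least $\binom{n}{n/4}\approx1.755^n$, up to polynomial factors. By a reduction he obtained a bound of about $1.21^n$ for the Traveling Salesman (TSP) polytope. Later proofs of the matching bound [KPT, BP] give the same exponent.

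Exponential lower bounds are now known in much more general models. Fiorini et al. [FMP] proved a bound $2^{\Omega(\sqrt n)}$ for the TSP without assuming symmetry. Rothvoss [R] proved $2^{\Omega(n)}$ for both polytopes, and Sinha [Si] treated approximations of matching. For semidefinite programs (SDP's) for matching, a bound $2^{\Omega(n)}$ was shown by Braun et al. [BBH] under symmetry, and in a recent preprint [O] without it.

These results leave the constant in the exponent unspecified. Moreover, no bound for general LP's can improve on that of Yannakakis, because Faenza et al. [FFGT] found a nonsymmetric LP for matching of size $2^{n/2}\mathrm{poly}(n)<1.415^n$. To our knowledge, the bounds of Yannakakis and Edmonds have remained the best ones for symmetric LP's. In this paper we improve both, and determine the base of the exponential to within one percent.

Section 2 contains the background. In Section 3 we prove that symmetric LP's need $1.985^n$ inequalities for matching and $1.69^n$ for the TSP, when $n$ is large. In Section 4 we give a new derivation of the odd set constraints. It yields a symmetric LP exponentially smaller than that of Edmonds, and it nearly determines the cost of approximating matchings by symmetric LP's. In Section 5 we consider SDP's that are symmetric under permutations of rows and columns. For matching they turn out to be exponentially smaller than symmetric LP's, but exponentially larger than nonsymmetric LP's.

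## 2. PRELIMINARIES

We use the definition of [Y]. An LP in variables $(x,y)$ with feasible space $Q$ is *symmetric* if every permutation of the nodes, acting on $x$, extends to a permutation of all the variables that maps $Q$ onto itself. Its *projection* is the projection of $Q$ on $x$. Our lower bounds count only inequalities, and our upper bounds count variables plus constraints. The sizes of the coefficients are ignored.

We write $(z)_k=z(z-1)\cdots(z-k+1)$ and $\ell(z)=z\ln z$, with $\ell(0)=0$. A permutation *fixes* a set if it fixes each of its elements. We need the following consequence of [DM, Theorem 5.2B].

PROPOSITION. *Let $n$ be large and $1\le k\le0.45n$. A subgroup of $S_n$ of index less than $\binom nk$ contains all even permutations that fix some set of fewer than $k$ nodes.*

Let $\mathcal S$ be a family of subgraphs of $K_n$ that is closed under relabelling. We identify subgraphs with their characteristic vectors. The next two lemmas are essentially from [Y]; see also [KPT, BP].

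LEMMA 1. *Let $n,k$ be as in the Proposition. Suppose that a symmetric LP has fewer than $\binom nk$ inequalities and that its projection contains $\mathcal S$. Then every affine function that is nonnegative on the projection agrees on $\mathcal S$ with a finite sum of nonnegative functions, each invariant under the even permutations that fix some set of fewer than $k$ nodes.*

*Proof.* Let $G$ be the group of permutations of the variables that preserve $Q$ and extend a permutation of the nodes. For $M\in\mathcal S$ choose $z(M)\in Q$ projecting to $M$. Replacing $z(M)$ by the average of $g^{-1}z(gM)$ over $g\in G$, we may assume $z(gM)=gz(M)$.

For a facet $F$ of $Q$, let $f_F(M)$ be the Euclidean distance from $z(M)$ to the affine hull of $F$. By Farkas' lemma, the given function is on $\mathcal S$ a nonnegative combination of the $f_F$ and the constant $1$.

The group $G$ permutes the facets, so the stabilizer of $F$ has index less than $\binom nk$ in $G$. Its image in $S_n$ also has index less than $\binom nk$, and it leaves $f_F$ invariant. Now apply the Proposition. ∎

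LEMMA 2. *Let $\mathcal F$ be a finite family of nonnegative functions on $\mathcal S$, closed under relabelling. There is a symmetric LP of size $O(|\mathcal F|+n^2)$ whose projection contains $\mathcal S$, lies in the affine hull of $\mathcal S$, and satisfies $x\ge0$ and every inequality whose slack on $\mathcal S$ is a nonnegative combination of $\mathcal F$.*

*Proof.* Take a variable $y_f$ for each $f\in\mathcal F$. Impose $x,y\ge0$ and a minimal system of equations for the affine hull of the points $(M,(f(M))_{f\in\mathcal F})$, $M\in\mathcal S$. ∎

## 3. THE MATCHING AND THE TSP POLYTOPES

The proof in [Y] averages over the perfect matchings with $t=1,3,5,\dots$ edges leaving an odd set $U$, and extrapolates to $t=0$. The extrapolated solution is nonnegative as long as each variable depends on fewer than $|U|/2$ nodes. Beyond that point negative values do occur, which is why the bound stops at $\binom n{n/4}$. Related extrapolations appear in [Gr, MS, P].

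We use the same extrapolation but allow negative values. We show that, up to $0.88|U|$ nodes, each negative value is exponentially smaller than the value of the same quantity at some odd $t$. Hence a very small admixture of genuine matchings restores feasibility. Matchings with many edges leaving $U$ play a similar corrective role in the weight matrix of [R].

THEOREM 1. *Let $u$ be a sufficiently large odd integer and let $n\ge2u$ be even. Suppose that the projection of a symmetric LP contains the matching polytope and satisfies $x(\partial U)\ge1/u$ for a set $U$ of $u$ nodes. Then the LP has at least $\binom n{\lfloor0.88u\rfloor}$ inequalities. In particular, for large even $n$, a symmetric LP expressing the matching polytope has at least $1.985^n$ inequalities.*

*Proof.* The second statement follows from the first by taking $u=n/2$ or $n/2-1$, since $0.44^{-0.44}\,0.56^{-0.56}=1.9856\ldots$. Suppose that the first statement fails. We proceed in four steps, of which the third is the new one.

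1. Write the slack as a nonnegative combination of events on few nodes.
2. Show that the probability of each event is a polynomial in $t$ of low degree.
3. Bound the negative values of these polynomials at $t=0$.
4. Set $t=0$ and derive a contradiction.

*Step 1.* Choose a set $W$ of $u$ nodes disjoint from $U$, and fix a perfect matching of the nodes outside $U\cup W$. For a perfect matching $M$ of $U\cup W$, let $t(M)$ be the number of its *crossing* edges, those between $U$ and $W$. Lemma 1 gives an identity

$$t(M)-1/u=\sum_f f(M).\tag{1}$$

Here each $f$ is nonnegative and is invariant under the even permutations of $U\cup W$ that fix some set $T\subseteq U\cup W$ of at most $0.88u$ nodes. The rest of the proof shows that no identity of this form exists.

If two perfect matchings have the same edges inside $T$, some permutation fixing $T$ maps one to the other. It can be made even: since $|T|<u$, some edge of the matching avoids $T$, and its ends may be exchanged. So $f$ is a nonnegative combination of indicators of *atoms*. The atom $(T,J)$ is the event that the edges of $M$ inside $T$ are exactly those of the partial matching $J$.

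*Step 2.* Fix an atom and an odd $t$ with $1\le t\le u$. Fix also a perfect matching $M_t$ with $t$ crossing edges. It has $e=(u-t)/2$ edges on each side. Let $R(t)$ be the number of injections of $T$ into $U\cup W$ that keep every node on its side and under which $M_t$ induces exactly $J$.

All matchings with $t$ crossing edges are equivalent under permutations of $U$ and of $W$. So the probability of the atom, given $t(M)=t$, is $R(t)$ divided by a number independent of $t$.

Suppose that $J$ has $b$ crossing edges, $j_1$ edges in $U$ and $j_2$ edges in $W$. Suppose that it leaves uncovered $a_1$ nodes of $T\cap U$ and $a_2$ nodes of $T\cap W$. Put $r_i=j_i+a_i$.

CLAIM 1. *We have*

$$R(t)=\sum_{k_1,k_2}(t)_{b+k_1+k_2}\prod_{i=1}^2\binom{a_i}{k_i}2^{r_i-k_i}(e)_{r_i-k_i}.\tag{2}$$

*With $e=(u-t)/2$, the right-hand side is a polynomial in $t$ of degree at most $|T|/2$.*

*Proof.* The edges of $J$ and the uncovered nodes must go to distinct edges of $M_t$. Sorting the injections by the numbers $k_1,k_2$ of uncovered nodes sent to crossing edges gives (2).

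Inclusion–exclusion over the matchings $J'\supseteq J$ on $T$, whose parameters we mark by primes, gives a second expression:

$$\sum_{J'}(-1)^{|J'-J|}\,(t)_{b'}\prod_{i=1}^2 2^{j_i'}(e)_{j_i'}\,(t+2e-b'-2j_i')_{a_i'}.$$

Both counts are valid for all nonnegative integers $t,e$, so the two expressions are equal as polynomials in $t,e$. On the line $t+2e=u$, the term of $J'$ has degree at most $|J'|\le|T|/2$. ∎

From now on $R$ denotes this polynomial.

*Step 3.* The main estimate is the following.

CLAIM 2. *If $|T|\le0.88u$ and $R(0)<0$, then $|R(0)|\le\exp(-u/5000)\,R(t)$ for some odd $t$ with $1\le t\le u$.*

*Proof.* By (2), $R(0)\ne0$ implies $b=0$ and $R(0)=2^{r_1+r_2}(u/2)_{r_1}(u/2)_{r_2}$. Since this is negative, we may assume $r_1>u/2+1$. Put

$$\theta=0.88,\quad\delta=0.12,\quad r=r_1/u,\quad v=r_2/u,\quad j=\theta-r,\quad a=\theta-2j.$$

From $|T|\ge r_1+r_2$ we get $0\le v\le j\le0.38$. From $|T|\ge2r_1-a_1+r_2$ we get $a_1\ge(a+v)u$.

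Define $\bar e=j/\theta^2$, $\bar t=1-2\bar e$ and $\bar k=\theta\bar t$. Then $\bar t>0.018$, and

$$\bar t-\bar k=\delta\bar t,\qquad a-\bar k=2\theta\delta\bar e,\qquad\bar e-r+\bar k=\delta^2\bar e.\tag{3}$$

Take $e=\lceil\bar eu\rceil+1$, $t=u-2e$ and $k=\lfloor\bar ku\rfloor$. For large $u$ we have $0<k\le\min(a_1,t)$, $r_1-k\le e$ and $r_2\le e$. All terms of (2) are nonnegative at this $t$. Keeping only the term $k_1=k$, $k_2=0$, we find

$$\frac{R(t)}{|R(0)|}\ge\binom{a_1}k\frac{(t)_k}{2^k}\cdot\frac{(e)_{r_1-k}\,(e)_{r_2}}{|(u/2)_{r_1}|\,(u/2)_{r_2}}.$$

Here $|(u/2)_{r_1}|=\Gamma(u/2+1)\Gamma(r_1-u/2)/\pi$. By Stirling's formula and $a_1\ge(a+v)u$, the logarithm of the right-hand side is at least $u\Psi(v)-O(\log u)$, uniformly in the atom, where

$$\begin{aligned}\Psi(v)={}&\ell(a+v)-\ell(\bar k)-\ell(a+v-\bar k)+\ell(\bar t)-\ell(\bar t-\bar k)-\bar k\ln2\\&+2\ell(\bar e)-\ell(\bar e-r+\bar k)-\ell(\bar e-v)-2\ell(\tfrac12)-\ell(r-\tfrac12)+\ell(\tfrac12-v).\end{aligned}$$

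It suffices to prove $\Psi(v)>0.00025$.

We show first that the worst case is $v=0$. Differentiating in $v$ and using (3),

$$\Psi(v)-\Psi(0)=\int_0^v\ln\Big(1+\frac{\bar t}{2\delta\bar e+w/\theta}\Big)dw-\int_0^v\ln\Big(1+\frac{\bar t}{2(\bar e-w)}\Big)dw.$$

Replace $w$ by $v-w$ in the second integral. Since $\bar e-v\ge\bar e-j\ge\delta\bar e$, its denominator becomes at least $2\delta\bar e+2w\ge2\delta\bar e+w/\theta$. Hence $\Psi(v)\ge\Psi(0)$.

Next let $h=-\ell(\theta)-\ell(\delta)$. We have

$$\ell(\bar t)-\ell(\theta\bar t)-\ell(\delta\bar t)=h\bar t,\qquad\ell(\bar e)-\ell(\theta^2\bar e)-\ell(2\theta\delta\bar e)-\ell(\delta^2\bar e)=2h\bar e-2\theta\delta\bar e\ln2.$$

Together with (3), these identities show that $\Psi(0)$ equals

$$\psi(j)=h+\ell(j)+a\ln(a/2)-\ell(\tfrac12)-\ell(0.38-j),\qquad a=0.88-2j.$$

The derivative $\psi'(j)=\ln\big(4j(0.38-j)/a^2\big)$ has the sign of $-(j^2-0.63j+0.0968)$. The roots of this quadratic are $j_\pm=(63\pm\sqrt{97})/200$. So on $[0,0.38]$ the function $\psi$ decreases, increases and then decreases, and its minimum is at $j_-=0.2657557\ldots$ or at $0.38$. Rounding each term to six places,

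$$\begin{aligned}\psi(j_-)&\approx0.366925-0.352174-0.608913+0.346574+0.247843=0.000255,\\\psi(0.38)&\approx0.366925-0.367682-0.337609+0.346574=0.008208.\end{aligned}$$

Both values exceed $0.00025$. ∎

*Step 4.* Average (1) over the matchings with $t$ crossing edges. We obtain

$$t-1/u=\sum_i\mu_iR_i(t)\qquad(t=1,3,\dots,u),$$

where $\mu_i\ge0$ and the $R_i$ are the polynomials of atoms. There are $(u+1)/2$ values of $t$, and the degrees are at most $0.44u$. So the identity holds also at $t=0$. By Claim 2, with $t$ ranging over $1,3,\dots,u$,

$$-\frac1u=\sum_i\mu_iR_i(0)\ge-\exp(-u/5000)\sum_t\sum_i\mu_iR_i(t)\ge-u^2\exp(-u/5000).$$

This is false for large $u$, which completes the proof of Theorem 1. ∎

For the TSP we use a variant of the reduction in [Y], applying Lemma 1 before the reduction instead of after it.

THEOREM 2. *For large $n$, a symmetric LP expressing the TSP polytope on $n$ nodes has at least $1.69^n$ inequalities.*

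*Proof.* Let $u$ be the largest odd integer with $4u\le n$. Choose disjoint sets of nodes $L=\{l_1,\dots,l_{2u}\}$ and $L'=\{l'_1,\dots,l'_{2u}\}$. Join $l_i$ to $l'_i$ by a *rung*. The rung is a single edge for $i>1$, and a path through all the remaining nodes for $i=1$.

For a perfect matching $M$ of $L$, let $\mathcal C(M)$ be the set of tours formed by the rungs, $M$, and a perfect matching of $L'$. This set is nonempty. Let $\phi(x)$ be the affine function that counts the rung edges a tour omits plus the other edges between $L$ and $L'$ that it uses. It vanishes on the sets $\mathcal C(M)$ and is at least $1$ on all other tours.

Take $U\subset L$ with $|U|=u$. The function

$$\sum_{i\in U,\ j\in L-U}x_{ij}+\phi(x)-1/u$$

is nonnegative on all tours. Suppose that the LP has fewer than $\binom n{\lfloor0.88u\rfloor}$ inequalities. Decompose this function by Lemma 1, and average each summand over $\mathcal C(M)$.

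Consider a summand with fixed set $T$. Let $T'$ consist of the index $1$ and the indices of the rungs that meet $T$, so that $|T'|\le0.88u$. A permutation of the indices that fixes $T'$, applied to both $L$ and $L'$, is even and fixes $T$. Hence it leaves the averaged summand invariant. We have obtained an identity of the form (1), which is impossible.

The theorem follows because $0.22^{-0.22}\,0.78^{-0.78}=1.6936\ldots$. ∎

## 4. SMALLER SYMMETRIC PROGRAMS

We now show that Theorem 1 cannot be improved by much. Let $M$ be a matching, not necessarily perfect, and let $V$ be a set of $v$ nodes. The *components* of $V$ are the $e$ edges of $M$ inside $V$ and the other $t=v-2e$ nodes of $V$, which we call *exposed*. For a perfect matching and odd $v$, the slack of the odd set constraint of $V$ is $t-1$.

Fix integers $D\ge A\ge1$. For $v\ge2D$ put $g=v-2D$ and

$$B_b(V)=\binom tb\binom e{D-b}\qquad(b=0,\dots,D).$$

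This counts the choices of $D$ components of which $b$ are exposed nodes. Let $P(V)$ be the probability that a random $2D$-element subset of $V$, considered as a set in its own right, has exactly $2A$ exposed nodes. Both $B_b$ and $P$ are nonnegative combinations of events that involve at most $2D$ nodes.

THEOREM 3. *For every sufficiently large odd $u$ there are integers $A\le D\le0.444u$ and nonnegative numbers $\lambda,c_0,\dots,c_D$ such that, for every set $U$ of $u$ nodes and every matching,*

$$t(U)-1=\lambda P(U)+\sum_bc_bB_b(U).\tag{4}$$

We prove this by expanding $1$, $t$ and $P$ in the $B_b$ and comparing coefficients. Define the following numbers, which depend on the size $v$ of the set:

$$w_b=\frac{(g+b)!\,(D-b)!}{2^b\,v!},\qquad I_b=(g+b)\int_0^1\xi^{g+b-1}(1-\xi)^b(1-\xi^2)^{D-b}\,d\xi.$$

Let $d_b$ be the coefficient of $\tau^{A-b}$ in $(1+\tau)^{g+1}(1+\tau/2)^{-A-1}$. Thus $d_b=0$ for $b>A$.

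LEMMA 3. (a) *The average of $w_bB_b$ over the $v$-element subsets of a set $V$ of $v+1$ nodes is $w_bB_b(V)+w_{b-1}B_{b-1}(V)$. Each $w$ is taken at the size of its set, and the last term is absent for $b=0$.*

(b) *$P=\sum_bp_bB_b$ with $p_b=Kd_bw_b$, where $K>0$ depends only on $A$ and $D$.*

(c) *If $g>0$, then $1=\sum_bI_bB_b$ and $t=\sum_bI'_bB_b$, where $I'_0=0$ and $I'_b\ge bI_b$.*

*Proof.* (a) Consider a node $z\in V$ and a choice counted by $B_b(V-z)$. Either it is also a choice of components of $V$, and $z$ is one of the nodes it does not cover, or $z$ is the mate of one of its exposed nodes. Hence

$$\sum_{z\in V}B_b(V-z)=(g+1+b)B_b(V)+2(D-b+1)B_{b-1}(V).$$

Multiplying by $w_b/(v+1)$ gives (a).

(b) We use induction on $g$. The average of $P$ over the subsets of a set is $P$ of that set. By (a), averaging replaces $d_b$ by $d_b+d_{b+1}$, which corresponds to one more factor $1+\tau$. So it suffices to treat $g=0$, where $P$ is the indicator of $t=2A$. In this case

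$$d_{A-h}=\Big(-\frac12\Big)^h\frac{(A-h)(A+h-1)!}{A!\,h!},\qquad w_bB_b=\frac{(t)_b\,(e)_{D-b}}{2^b\,v!}.$$

Write $t=2A-2i$, so that $e=D-A+i$. Only the terms $b=A-h$ with $0\le h\le i$ can contribute to $\sum_bd_bw_bB_b$. The sum is therefore zero for $i<0$ and positive for $i=0$. For $i\ge1$ it is a multiple of

$$\sum_{h=0}^i(-1)^h\binom ih(A-h)(A+h-1)_{2i-1}.$$

The summand equals $S_h-S_{h-1}$, where $S_h=(-1)^h\binom{i-1}h(A+h)_{2i}$. Since $S_{-1}=S_i=0$, the sum vanishes.

(c) Give the nodes independent uniform labels in $[0,1]$, and rank each component by its largest label. There are more than $D$ components. A given choice counted by $B_b$ consists of the $D$ highest ones with probability $I_b$, as one sees by conditioning on the largest label $\xi$ among the other $g+b$ nodes. This proves the first identity.

For the second, apply the first with $D-1$ in place of $D$ to the set with one exposed node removed, and multiply by $t$. Since $t\binom{t-1}{b-1}=b\binom tb$, the coefficient $I'_b$ is $b$ times the expression for $I_b$ with one factor $1-\xi$ omitted. ∎

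LEMMA 4. *There are constants $\kappa,\eta>0$ with the following property. Let $v$ be large, let $g$ be odd, and let $|g/v-0.112|\le\eta$ and $|A/v-0.18|\le\eta$. Then*

$$d_0=(-1)^{A+(g+1)/2}\,\frac{2^A\,\Gamma(g/2+1)\,\Gamma(A-g/2)}{\pi\,A!},\qquad I_0=\frac{\Gamma(g/2+1)\,D!}{\Gamma(v/2+1)},\tag{5}$$

*and for all $b$,*

$$|p_b|/I_b\le\exp(-\kappa b)\,|p_0|/I_0.\tag{6}$$

*Proof.* The value of $I_0$ is a beta integral. For (6) we may assume $b\le A$. Substituting $z=1+\tau$, we see that $d_b$ is $2^{A+1}$ times the residue at $z=1$ of

$$(z-1)^b\,z^{g+1}(z^2-1)^{-A-1}.$$

Since $g<A$, this function is $O(|z|^{-2})$ at infinity. Moving the contour to the imaginary axis gives

$$d_b=(-1)^{A+(g+1)/2}\,\frac{2^A}\pi\int_{-\infty}^\infty(iy-1)^b\,\frac{y^{g+1}}{(1+y^2)^{A+1}}\,dy.$$

For $b=0$ this is again a beta integral, and (5) follows.

*Case 1: $b\le0.01v$.* As $g+1$ is even, there is a random variable $Y$ with density proportional to $y^{g+1}(1+y^2)^{-A-1}$. For small $\eta$,

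$$|d_b/d_0|^2\le\mathbf E(1+Y^2)^b=\prod_{m=0}^{b-1}\frac{A-m}{A-m-g/2-1}\le1.5^b.$$

Hence

$$|p_b/p_0|\le\Big(\frac{\sqrt{1.5}\,(g+b)}{2(D-b)}\Big)^b\le0.18^b.$$

Let $X$ have density proportional to $\xi^{g-1}(1-\xi^2)^D$ on $[0,1]$. Then $X^2$ has a beta distribution, and $X$ is concentrated near $\sqrt{g/v}\approx0.335$. By Jensen's inequality,

$$I_b/I_0\ge\mathbf E\big(X/(1+X)\big)^b\ge0.24^b.$$

So (6) holds with $\kappa=\ln(4/3)$.

*Case 2: $0.01v\le b\le A$.* Fix $\xi,\zeta\in(0,1)$. On the circle $|\tau|^2=2\zeta$ we have $2|1+\tau/2|^2=|1+\tau|^2+1-\zeta$. Raise this to the power $A+1$ and keep one term of the binomial expansion. Cauchy's estimate then gives

$$d_b^2\le\frac{2^{b+1}}{\binom{A+1}{g+1}\,\zeta^{A-b}(1-\zeta)^{A-g}}.$$

Integrating over an interval of length $1/v$ around $\xi$ gives

$$I_b=\Omega\big(\xi^g(1-\xi^2)^D(\xi/(1+\xi))^b\big).$$

By (5) and Stirling's formula, both estimates are tight up to polynomial factors when $b=0$, $\xi=\xi_0=\sqrt{g/v}$ and $\zeta=\zeta_0=A/(2A-g)$.

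For the rest of this proof, let $b,g,A,D$ stand for their ratios to $v$, and put

$$F_{\xi,\zeta}(b)=\ell(g+b)+\ell(D-b)-\tfrac12\ln\!\big[2^b\zeta^{A-b}(1-\zeta)^{A-g}\big]-\ln\!\Big[\xi^g(1-\xi^2)^D\Big(\frac\xi{1+\xi}\Big)^b\Big].$$

The estimates show that the left-hand side of (6), divided by $|p_0|/I_0$, is at most

$$\exp\big(v\,[F_{\xi,\zeta}(b)-F_{\xi_0,\zeta_0}(0)]+O(\log v)\big).$$

Each $F_{\xi,\zeta}$ is convex in $b$. At $g=0.112$, $D=0.444$, $A=0.18$ we have, to four places,

$$\begin{aligned}F_{\xi_0,\zeta_0}(0)&=-0.3575,&F_{\xi_0,\zeta_0}(0.1)&=-0.3601,\\F_{0.44,\,0.3}(0.1)&=-0.3643,&F_{0.44,\,0.3}(0.18)&=-0.3604.\end{aligned}$$

Use $(\xi_0,\zeta_0)$ on $[0.01,0.1]$ and $(0.44,0.3)$ on $[0.1,0.18]$. By convexity, the difference $F_{\xi,\zeta}(b)-F_{\xi_0,\zeta_0}(0)$ is less than $-0.0002$ throughout. By uniform continuity it stays below $-0.0001$ when $\eta$ is small. This proves (6). ∎

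*Proof of Theorem 3.* Take $v=u$ and $D=\lfloor0.444u\rfloor$, so that $g$ is odd. Choose $A$ within $1$ of $0.18u$ with the parity that makes $p_0<0$ in (5). Put $\lambda=I_0/|p_0|$. By Lemma 3, equation (4) holds with $c_b=I'_b-I_b-\lambda p_b$.

The choice of $\lambda$ gives $c_0=0$. If $t=1$, a subset of $2D$ nodes has at most $g+1<2A$ exposed nodes, so $P(U)=0$. Then (4) gives $c_1=0$. For $b\ge2$, Lemmas 3(c) and 4 give $c_b\ge(b-1-\exp(-\kappa b))I_b\ge0$. ∎

COROLLARY 1. *For every sufficiently large fixed odd $u$, there is a symmetric LP of size $O(n^{0.888u})$ whose projection contains the matching polytope and satisfies the odd set constraints of all sets of $u$ nodes. Hence $0.88$ cannot be replaced by $0.89$ in Theorem 1.*

*Proof.* Apply Lemma 2 to the indicators of the atoms on at most $2D\le0.888u$ nodes, and use (4). ∎

COROLLARY 2. *Let $\mathcal M_n$ be the convex hull of all matchings of $K_n$, and fix a sufficiently small $\varepsilon>0$. The least size of a symmetric LP whose projection lies between $\mathcal M_n$ and $(1+\varepsilon)\mathcal M_n$ is $\Omega(n^{0.88/\varepsilon-3})$ and $O(n^{0.888/\varepsilon+1})$.*

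*Proof.* Let $x(U)$ be the sum of the variables of the edges inside $U$. The polytope $\mathcal M_n$ is described by $x\ge0$, the degree inequalities, and $x(U)\le(|U|-1)/2$ for odd sets $U$ [E].

For the lower bound, let $u$ be the largest odd integer not exceeding $1/\varepsilon$, and let $|U|=u$. Then $u-2x(U)-1/u$ is nonnegative on the projection. If there were fewer than $\binom n{\lfloor0.88u\rfloor}$ inequalities, Lemma 1, restricted to the perfect matchings of $2u$ nodes that include $U$, would give an identity (1).

For the upper bound, the degree inequalities imply $x(U)\le(1+\varepsilon)(|U|-1)/2$ when $|U|\ge1+1/\varepsilon$. Apply Lemma 2 to the events that specify, for a set of at most $0.888/\varepsilon+1$ nodes, the edges inside it and its unmatched nodes. These yield the degree inequalities and the constraints of the small odd sets directly. They yield the remaining constraints with $|U|<1+1/\varepsilon$ by (4). ∎

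When $u$ is close to $n/2$, identity (4) does not by itself give a small LP, because the terms $B_b$ with large $b$ require too many variables. We replace these terms by functions of a set slightly smaller than $U$.

THEOREM 4. *There is a constant $\varepsilon_0>0$ such that, for large even $n$, the matching polytope is expressed by a symmetric LP of size at most $(2-\varepsilon_0)^n$.*

*Proof.* Let $H$ be the binary entropy function, and choose a small $\beta>0$ with $H(0.444)+2H(\beta)<1$. Put $C=2+(\ln5)/\kappa$. Choose $0<\gamma<0.05$, small compared with $\eta$, such that $(C+1)\gamma<\beta$. Let $\mathcal F$ consist of the indicators of the following events:

(i) $S$ has exactly $i$ exposed nodes, where $|S|\le(\frac12-\gamma)n$ and $0\le i\le n$;

(ii) $S$ is a union of edges of $M$, and $M$ matches $X$ onto $Y$, where $|S|\le0.444n$ and $|X|=|Y|\le\beta n$.

There are at most $(n+1)2^{H(1/2-\gamma)n}+2^{(H(0.444)+2H(\beta))n}$ such events. By Lemma 2 and Edmonds' theorem, it suffices to show that $t(U)-1$ is a nonnegative combination of $\mathcal F$ whenever $u=|U|\le n/2$ is odd.

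For $u\le(\frac12-\gamma)n$ the events (i) suffice. Otherwise take $A,D,\lambda,c_b$ from the proof of Theorem 3. Then $P(U)$ is a nonnegative combination of events (i). For $b\le\beta n$, the function $B_b(U)$ is a sum of events (ii).

Let $k$ be the least even integer with $k\ge\gamma n$, and let $S$ be a random subset of $U$ of size $s=u-k$. Put $\rho=s(s-1)/(u(u-1))$ and $t_0=s(k+1)/u\le k+1$. Each edge inside $U$ lies in $S$ with probability $\rho$, so the mean of $(t(S)-t_0)/\rho$ is $t(U)-1$. Use Lemma 3 to expand

$$q(S)=\frac{t(S)-t_0}\rho-\lambda P(S)=\sum_bc'_bB_b(S).$$

By (4), the mean of $q(S)$ is $\sum_bc_bB_b(U)$.

By (5), increasing $v$ by $2$ multiplies $|p_0|/I_0$ by

$$\frac{(g+1)(g+2)}{(v+1)(2A-g-2)}.$$

For $s\le v\le u$ this is close to $0.112^2/0.248$, which exceeds $1/25$. So at size $s$ we have $\lambda|p_0|/I_0\le5^k$. Lemmas 3(c) and 4, applied at size $s$, give

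$$c'_b\ge\big(b-t_0-5^k\exp(-\kappa b)\big)I_b\ge0\qquad\text{for }b\ge Ck.$$

For large $n$ this covers every $b\ge\beta n-k$.

Split $q=q_1+q_2$, where $q_1$ contains the terms with $b\le\beta n$. Then $q_2$ is a nonnegative function of $t(S)$, so its mean is a nonnegative combination of events (i).

By Lemma 3(a), the mean of $B_b(S)$ is a nonnegative combination of the $B_{b'}(U)$ with $b-k\le b'\le b$. So the mean of $q_1$ has the form $\sum_{b\le\beta n}c''_bB_b(U)$, and it remains to show that $c''_b\ge0$.

Expansions in the $B_b(U)$ are unique. Indeed, $t$ takes more than $D$ values, and $B_b$ is a polynomial in $t$ of degree $D$ that vanishes at $0,\dots,b-1$ but not at $b$. If $b\le\beta n-k$, then $q_2$ contributes nothing to the coefficient of $B_b(U)$, and so $c''_b=c_b\ge0$. If $b>\beta n-k$, then $c''_b$ is a nonnegative combination of the $c'_{b'}$ with $b'\ge b$, all of which are nonnegative. ∎

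## 5. SEMIDEFINITE PROGRAMS

An SDP of *order* $d$ has as its feasible space $Q$ the positive semidefinite $d\times d$ matrices in some affine space. It expresses the image of $Q$ under an affine map $X\mapsto x$. Following [BBH], we call it *coordinate-symmetric* if $S_n$ acts on the $d$ indices so that permuting rows and columns preserves $Q$ and commutes with this map.

We use a theorem of Grigoriev [Gr], in the form stated in [LPWY]. Let $u$ be odd and $u<N-2$. Suppose that

$$-1=\sigma+q\cdot\Big(\sum_{i=1}^Ny_i-u/2\Big)+\sum_iq_i\cdot(y_i^2-y_i)$$

is a polynomial identity in which $\sigma$ is a sum of squares. Then one of the summands has degree at least $u+3$.

THEOREM 5. *For large even $n$, the least order of a coordinate-symmetric SDP expressing the matching polytope is between $1.457^n$ and $1.755^n$.*

*Proof.* For the lower bound we take matrix square roots as in [BBH], but we study their dependence on the odd set instead of on the matching.

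Let $u$ be the largest odd integer below $n/2-2$, and suppose that $d<\binom n{\lfloor u/4\rfloor+1}$. By duality in the smallest face of the semidefinite cone containing $Q$ (see [GPT]), every set $U$ of $u$ nodes has a positive semidefinite matrix $Z_U$ with $x(\partial U)-1=\operatorname{tr}(Z_UX)$ on $Q$. By averaging, we may assume that $U\mapsto Z_U$ commutes with the action of $S_n$. Then so does $U\mapsto Z_U^{1/2}$.

By the Proposition, each index $i$ is fixed by the even permutations that fix some set $T_i$ of at most $u/4$ nodes. So the entry $(i,j)$ of $Z_U^{1/2}$ depends only on $U\cap(T_i\cup T_j)$. It is therefore a polynomial of degree at most $(u-1)/2$ in the characteristic vector $z$ of $U$.

Fix a perfect matching $M$ and a matrix $X\in Q$ that maps to it. For all $0$–$1$ vectors $z$ with $\sum z_a=u$,

$$\sum_{[a,b]\in M}(z_a-z_b)^2-1=\|Z_U^{1/2}X^{1/2}\|_F^2=\sigma(z),\tag{7}$$

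where $\sigma$ is a sum of squares of degree at most $m=u-1$.

Modulo the relations $z_a^2=z_a$, the two sides of (7) differ by $\sum z_a-u$ times a polynomial of degree less than $m$. To see this, recall that the inclusion matrix of $i$-sets versus $j$-sets has rank $\binom ni$ for $i\le j\le n-i$ [Go]. So the multilinear polynomials of degree at most $m$ that vanish on all $u$-sets form a space of dimension at most $\sum_{i<m}\binom ni$. By the same fact, multiplication by $\sum z_a-u$ is injective on multilinear polynomials of degree less than $m$, so the multiples fill that space.

Now substitute a single variable for $z_a$ and $z_b$, for each edge $[a,b]\in M$. The left-hand side of (7) becomes $-1$, contradicting Grigoriev's theorem with $N=n/2$. The lower bound follows because $8/7^{7/8}=1.4575\ldots$.

For the upper bound we use a univariate certificate similar to those of [LPWY]. The indices are the pairs $(S,f)$, where $S$ is a set of at most $(n+2)/4$ nodes and $f$ is a set of at most one edge. Let $w(M)_{S,f}=1$ if $S$ is a union of edges of $M$ and $f\subseteq M$, and let it be $0$ otherwise. The order is at most $1.755^n$ for large $n$.

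Let $Q$ consist of the positive semidefinite matrices in the affine hull of the matrices $w(M)w(M)^T$, and read $x$ from the diagonal entries with $S=\emptyset$. This SDP is coordinate-symmetric. Its image contains the matching polytope and satisfies $x\ge0$ and the degree equations. It also satisfies every inequality whose slack is a sum of squares of linear forms in $w(M)$.

Let $|U|=2m+1\le n/2$, and let $e\in\{0,\dots,m\}$ be the number of edges of $M$ inside $U$. Half the slack of $U$ is

$$m-e=(m-e)\Big(1-\binom em\Big).$$

The polynomial on the right is nonnegative for all real $e\ge0$, since $|\binom em|\le1$ on $[0,m]$ and $\binom em\ge1$ beyond $m$. By the classical description of polynomials nonnegative on a half-line, it equals $\sigma_0(e)+e\,\sigma_1(e)$, where $\sigma_0,\sigma_1$ are sums of squares of polynomials of degree at most $(m+1)/2$.

Such polynomials are combinations of the $\binom ei$ with $2i\le m+1$. Moreover, $\binom ei$ counts the sets $S\subseteq U$ of $2i$ nodes that are unions of edges of $M$. Finally, $e$ is the sum of the squares of the edge variables inside $U$. So the slack has the required form. ∎

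## 6. OPEN PROBLEMS

We have not determined the exact base for symmetric LP's, and our lower bounds say nothing about programs without symmetry. The following questions remain.

(1) Find the base for matching between $1.985$ and $2-\varepsilon_0$. By Theorem 3, an argument that uses only the number of nodes on which each variable depends cannot go beyond about $\binom n{0.444n}$.

(2) The proof of Theorem 1 works until $\psi(j_-)$ vanishes, which numerically happens near $\theta=0.8801$. Is this the exact constant in Corollary 2?

(3) Do symmetric LP's for the TSP polytope need size $2^{n-o(n)}$?

(4) Close the gap in Theorem 5.

## REFERENCES

[BBH] G. Braun, J. Brown-Cohen, A. Huq, S. Pokutta, P. Raghavendra, A. Roy, B. Weitz, and D. Zink, The matching problem has no small symmetric SDP, *Math. Programming* **165** (2017), 643–662.

[BP] G. Braun and S. Pokutta, An algebraic approach to symmetric extended formulations, arXiv:1206.6318, 2012.

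[DM] J. D. Dixon and B. Mortimer, "Permutation Groups," Springer-Verlag, New York, 1996.

[E] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *J. Res. Nat. Bur. Standards B* **69** (1965), 125–130.

[FFGT] Y. Faenza, S. Fiorini, R. Grappe, and H. R. Tiwary, Extended formulations, nonnegative factorizations, and randomized communication protocols, *Math. Programming* **153** (2015), 75–94.

[FMP] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* **62** (2015), Art. 17.

[Go] D. H. Gottlieb, A certain class of incidence matrices, *Proc. Amer. Math. Soc.* **17** (1966), 1233–1237.

[GPT] J. Gouveia, P. A. Parrilo, and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.* **38** (2013), 248–264.

[Gr] D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, *Comput. Complexity* **10** (2001), 139–154.

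[KPT] V. Kaibel, K. Pashkovich, and D. O. Theis, Symmetry matters for sizes of extended formulations, *SIAM J. Discrete Math.* **26** (2012), 1361–1382.

[LPWY] T. Lee, A. Prakash, R. de Wolf, and H. Yuen, On the sum-of-squares degree of symmetric quadratic functions, arXiv:1601.02311, 2016.

[MS] C. Mathieu and A. Sinclair, Sherali–Adams relaxations of the matching polytope, *in* "Proceedings, 41st Annual ACM Symp. on Theory of Computing, 2009," pp. 293–302.

[O] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, github.com/openai/math, October 2026.

[P] A. Potechin, Sum of squares lower bounds from symmetry and a good story, arXiv:1711.11469, 2017.

[R] T. Rothvoss, The matching polytope has exponential extension complexity, *J. ACM* **64** (2017), Art. 41.

[Si] M. Sinha, Lower bounds for approximating the matching polytope, arXiv:1711.10145, 2017.

[Y] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* **43** (1991), 441–466.
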